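# Convergence rates of samplers for Bayesian envelope quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Metropolis-within-Gibbs sampler of Lee, Chakraborty and Su for envelope quantile regression is known to be Harris ergodic. We determine how fast it converges, under their prior with proper inverse Wishart components. Let $n\ge3$ be the sample size, $u\ge1$ the envelope dimension, and $\nu_1$ the prior degrees of freedom of the material covariance matrix. For every data set and almost every starting point, the total variation error after $t$ iterations has exact order $t^{-(n+\nu_1-u)/2}$. The sampler is therefore not geometrically ergodic in this setting. A polynomial upper bound with a smaller exponent holds from every starting point. We also show that updating the intercept and the predictor mean together makes the sampler geometrically ergodic from every starting point. The upper bounds extend to tobit data with at least one uncensored response, and the lower bound to tobit data with at least three.

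**Key words and phrases:** Envelope model; Geometric ergodicity; Metropolis-within-Gibbs sampling; Polynomial ergodicity; Tobit quantile; Weighted Poincaré inequality.

## 1. Introduction

Envelope models reduce estimation variance by separating the relevant linear combinations of the variables from the rest. Bayesian versions have been developed in [5, 12]. Lee, Chakraborty and Su [15] introduced the Bayesian envelope quantile regression (BEQR) model, together with a sampler based on the data augmentation of [13]. Their Theorems 2 and 3 state that this sampler and its tobit extension are Harris ergodic. This gives convergence from every starting point, but neither a rate nor a central limit theorem. We are not aware of a published rate for either sampler.

The closest rate result is that of Khare and Hobert [11], who proved geometric ergodicity of the Gibbs sampler for quantile regression with fixed predictors and proper priors. The BEQR sampler has two further features. It updates an unknown predictor mean, which multiplies the slope in the likelihood. It also contains Metropolis steps, whose targets can be arbitrarily concentrated.

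Several general methods are available for such chains. Kwon, Jones and Qin [14] compare the spectral gaps of different scans when the conditional updates contract uniformly. Gao, Roberts and Wang [7] treat two-component samplers using weak Poincaré inequalities [2, 22]. Both comparisons take a bound for a reference sampler as input. Sharp polynomial rates are known for random walks on heavy-tailed targets and for a related two-stage Gibbs sampler [3, 8]. Papaspiliopoulos and Roberts [18] showed that, for heavy-tailed hierarchical models, the parameterization can decide whether a Gibbs sampler behaves like a random walk. We find that the same mechanism is present in the BEQR sampler.

This article strengthens the two ergodicity theorems of [15] as follows. For a nontrivial envelope, we prove polynomial convergence from every starting point. With at least three uncensored responses, we obtain matching upper and lower bounds from almost every starting point. We then show that merging two steps restores a geometric rate. One uncensored response suffices for all the upper bounds. No condition is placed on the predictors or on the proposal scale, and the number of predictors may exceed the sample size.

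## 2. A review of the BEQR model and its sampler

Fix $\tau\in(0,1)$, an envelope dimension $0\le u\le p$, and data $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, with $n\ge1$. Put $u_1=u$ and $u_2=p-u$. A matrix $A\in\mathbb R^{u_2\times u_1}$ defines the orthogonal matrix $(\Gamma_1,\Gamma_2)$ through
$$
\Gamma_1=\begin{pmatrix}I\\A\end{pmatrix}(I+A^TA)^{-1/2},\qquad 
\Gamma_2=\begin{pmatrix}-A^T\\I\end{pmatrix}(I+AA^T)^{-1/2}.
$$
Let $\omega=\tau(1-\tau)$, $\theta=(1-2\tau)/\omega$ and $\gamma^2=2/\omega$. The augmented model of [15] is
$$
\begin{aligned}
X_i&\sim N_p(\mu_X,\Sigma_X),\qquad \Sigma_X=\Gamma_1\Omega_1\Gamma_1^T+\Gamma_2\Omega_2\Gamma_2^T,\\
Y_i\mid X_i,Z_i&\sim N\{\mu_Y+\beta^T(X_i-\mu_X)+\theta Z_i,\ \sigma\gamma^2Z_i\},\qquad \beta=\Gamma_1\eta,
\end{aligned}
$$
where the $Z_i$ are independent exponential variables with mean $\sigma$.

The priors on $\mu_Y$ and $\mu_X$ are flat, and $A$ has a nondegenerate matrix normal density $\varphi$. The remaining priors are
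$$
\sigma\sim \mathrm{IG}(a,b),\qquad \eta\mid\sigma,A\sim N_u(\Gamma_1^Te_0,\sigma\gamma^2\Lambda^{-1}),\qquad \Omega_k\sim\mathrm{IW}_{u_k}(\Psi_k,\nu_k).
$$
Here $a,b>0$, $e_0\in\mathbb R^p$, and $\Lambda,\Psi_1,\Psi_2$ are positive definite. Throughout, the inverse Wishart priors are proper, that is, $\nu_k>u_k-1$.

**Algorithm 1** ([15]). One iteration consists of the following steps.

*Steps 1–7.* Draw $Z=(Z_1,\dots,Z_n)$, $\mu_Y$, $\mu_X$, $\eta$, $\sigma$, $\Omega_1$ and $\Omega_2$, in this order, from their full conditional distributions.

*Step 8.* Visit the columns of $A$ in a random order. Update each by a random walk Metropolis step with $N(0,\xi^2I)$ increments, where $\xi>0$ is fixed.

Blocks of dimension zero are omitted. In particular, Step 8 is absent when $u\in\{0,p\}$.

## 3. Convergence rates for the BEQR

### 3.1 Formulation

Write the state as $x=(y,A)$, where $y$ collects all blocks other than $A$. Let $\pi$ denote the augmented posterior and its density, and let $P$ be the kernel of one iteration. We study
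$$
\Delta_t(x)=\sup_H|P^t(x,H)-\pi(H)|.
$$

The analysis uses the coordinates
$$
\delta_k=\Gamma_k^T(\mu_X-\bar X),\qquad \alpha=\mu_Y-\eta^T\delta_1 .
$$
This change of variables preserves Lebesgue measure, and the residuals become $r_i=Y_i-\alpha-\beta^T(X_i-\bar X)$. Let $\rho_\tau(r)=|r|/2+(\tau-1/2)r$ be the check loss, and set
$$
s=n+a+\frac u2,\qquad 
D=b+\frac{(\eta-\Gamma_1^Te_0)^T\Lambda(\eta-\Gamma_1^Te_0)}{2\gamma^2}+\sum_i\rho_\tau(r_i),
$$
$$
\tilde\Psi_k=\Psi_k+\Gamma_k^T\sum_i(X_i-\bar X)(X_i-\bar X)^T\,\Gamma_k .
$$
The identity $z+(r-\theta z)^2/(2\gamma^2z)=\rho_\tau(r)+(z-\omega|r|)^2/(4\omega z)$ gives
$$
\begin{aligned}
\pi(x)\propto{}&\varphi(A)\,\sigma^{-s-1}e^{-D/\sigma}\prod_{i=1}^n h(Z_i\mid r_i,\sigma)\\
&\times\prod_{k=1}^2|\Omega_k|^{-(n+\nu_k+u_k+1)/2}\exp\left[-\tfrac12\operatorname{tr}\{\Omega_k^{-1}(\tilde\Psi_k+n\delta_k\delta_k^T)\}\right].
\end{aligned}\tag{3.1}
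$$
Here
$$
h(z\mid r,\sigma)=c_\tau(\sigma z)^{-1/2}\exp\left\{-\frac{(z-\omega|r|)^2}{4\omega\sigma z}\right\},\qquad z>0,\tag{3.2}
$$
is a probability density with mean $\omega(|r|+2\sigma)$, and $c_\tau$ depends only on $\tau$.

### 3.2 The rate of the original sampler

Define
$$
\kappa=\frac{n+\nu_1-u}{2},\qquad \kappa_*=\kappa\left(\frac{\kappa}{\kappa+1}\right)^u .
$$
Both numbers are positive. All proofs are in the Supplementary Material, which follows Section 6.

**Theorem 1.** *Let $1\le u\le p$. For every data set and every $\xi>0$, Algorithm 1 has the following properties.*

*(a) For every starting point $x$, there is $C(x)<\infty$ such that $\Delta_t(x)\le C(x)\,t^{-\kappa_*/(u+3)}$ for all $t\ge1$.*

*(b) There is $C<\infty$ such that $\limsup_{t\to\infty}t^\kappa\Delta_t(x)\le C$ for Lebesgue-almost every $x$.*

*(c) If $n\ge3$, there is $c>0$ such that $\liminf_{t\to\infty}t^\kappa\Delta_t(x)\ge c$ for Lebesgue-almost every $x$. In particular, the chain is not geometrically ergodic.*

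Convergence in total variation from every point implies Harris ergodicity, so part (a) contains Theorem 2 of [15] for $u\ge1$. The case $u=0$ is covered by Theorem 2 below.

**Remark 1.** If no residual $r_i$ vanishes at $x$, the exponent in (a) can be replaced by any number smaller than $\kappa_*$. Note that $\kappa_*>\kappa-u$.

**Remark 2.** The exponent has an informal explanation. Given $A$, the vector $\delta_1$ has a Student distribution with $2\kappa$ degrees of freedom. The responses constrain $\mu_Y-\eta^T\delta_1$, so the posterior has a ridge along which $\mu_Y$ and $\delta_1$ are large together. Steps 2 and 3 each hold one of them fixed, and so move along the ridge by amounts of order one. In $t$ iterations the chain travels a distance of order $\sqrt t$. The posterior mass beyond that distance has order $t^{-\kappa}$.

### 3.3 A geometrically ergodic sampler

Remark 2 suggests blocking, a standard remedy for dependence between Gibbs components [16]. By (3.1), the joint full conditional of $(\mu_Y,\mu_X)$ is easy to sample.

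**Algorithm 2.** Replace Steps 2 and 3 of Algorithm 1 by the following step.

*Step 2′.* Draw $\mu_X\sim N_p(\bar X,\Sigma_X/n)$, and then draw $\mu_Y$ from its full conditional distribution.

The target is unchanged, and the number of normal draws is the same as before. The two algorithms coincide when $u=0$.

**Theorem 2.** *Let $0\le u\le p$. For every data set and every $\xi>0$, there is $\varrho<1$ such that Algorithm 2 satisfies $\Delta_t(x)\le C(x)\varrho^t$ for all $t$, with $C(x)<\infty$ for every $x$. Moreover, $P$ has norm less than one on the mean-zero functions in $L^2(\pi)$.*

**Corollary 1.** *From any initial distribution, $t^{-1/2}\sum_{j=1}^t\{f(x_j)-\pi f\}$ converges in law to a centered, possibly degenerate, normal distribution in each of the following cases:*

*(a) Algorithm 1 is used with $u\ge1$, and $\pi|f|^m<\infty$ for some $m>2$ with $\kappa(1-2/m)>1$;*

*(b) Algorithm 2 is used, and $\pi f^2<\infty$.*

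*The coordinates of $\beta$ satisfy the moment condition in (a) when $n\ge4$, and that in (b) when $n\ge2$.*

## 4. Convergence rates with censored data

In the tobit model of [15], the responses in Section 2 are latent variables $Y_i^*$, and $Y_i=\max(Y_i^*,0)$ is observed. Let $n_0$ be the number of uncensored responses. The state now includes the vector $Y^*\in(-\infty,0)^{n-n_0}$ of censored responses. Formula (3.1) still holds, with $Y_i^*$ in place of $Y_i$ in the residuals. We begin each iteration of either algorithm with the imputation step of [15].

*Step 0.* Draw $Y^*$ from its full conditional distribution, a product of truncated normal laws.

**Theorem 3.** *For the tobit samplers, Theorem 1(a), Theorem 1(b), Theorem 2 and cases (a) and (b) of Corollary 1 hold when $n_0\ge1$. Theorem 1(c) holds when $n_0\ge3$. The exponent is still $\kappa=(n+\nu_1-u)/2$. The assertions about $\beta$ in Corollary 1 hold when $n_0\ge4$ and $n_0\ge2$, respectively.*

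## 5. Illustrations

The data analyses in [15] take $\nu_1=u$, so that $\kappa=n/2$ whenever $u\ge1$. For the LPGA data, $n=146$ and $\kappa=73$. For the labor force data, $n=753$, $n_0=428$ and $\kappa=376.5$. These exponents are large, so the failure of geometric ergodicity does not by itself cast doubt on those analyses. Indeed, Corollary 1 and Theorem 3 provide central limit theorems for the Monte Carlo estimates of the slopes at each fixed envelope dimension.

## 6. Discussion

Three questions remain. First, we prove the exact exponent for almost every starting point, and only a smaller exponent for all of them. The loss arises in handling zero initial residuals and columns of $A$ that have not yet moved, and it may be an artifact of the proof. Second, the lower bound does not cover one or two uncensored responses. Third, the constants are not explicit, and their dependence on $n$ and $p$ would be of practical interest.

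## Supplementary Material

We treat the tobit model with $n_0\ge1$ throughout. The uncensored model is the case $n_0=n$, in which $Y^*$ is absent. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the data, the hyperparameters, $\tau$ and $\xi$. Unless stated otherwise, they are uniform in $A$ and in all other conditioning variables.

### S1. Properties of the posterior

Say that a random vector on $\mathbb R^k$, or on an orthant, *has index* $m>0$ if its density is $\asymp(1+|v|)^{-k-m}$. Put
$$
L=1+|\eta|^2,\qquad L_1=L+|\alpha|,\qquad s_0=n_0+a+u/2,\qquad d_k=n+\nu_k-u_k .
$$
Thus $d_1=2\kappa$ and $d_k>n-1$.

We have $D\gtrsim L+\max_i|r_i|$. An uncensored observation then gives $|\alpha|\lesssim D$, and hence $|Y^*|\lesssim D$. The reverse bound is immediate, so
$$
D\asymp L_1+|Y^*|.
$$
The eigenvalues of $\tilde\Psi_k$ are $\asymp1$. Successive integration of (3.1) now gives the following facts, conditionally on $A$.

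- The blocks $(Z,\sigma,Y^*,\alpha,\eta)$, $(\delta_1,\Omega_1)$ and $(\delta_2,\Omega_2)$ are independent.
- The density of $(Y^*,\alpha,\eta)$ is $\asymp D^{-s}$. Given these variables, $\sigma/D\sim\mathrm{IG}(s,1)$.
- Given $(\alpha,\eta)$, the vector $Y^*/L_1$ has index $s_0$. Given $\eta$, the variable $\alpha/L$ has index $s_0-1$. Finally, $\eta$ has index $2(n_0+a-1)$.
- The vector $\delta_k$ has index $d_k$, and $\Omega_k\mid\delta_k\sim\mathrm{IW}(\tilde\Psi_k+n\delta_k\delta_k^T,\nu_k+n)$.
- We have $\Omega_k\sim\mathrm{IW}(\tilde\Psi_k,\nu_k+n-1)$ and $\delta_k\mid\Omega_k\sim N(0,\Omega_k/n)$.

The same integration shows that $\pi$ is proper and that the marginal density of $A$ is $\asymp\varphi(A)$. Fix a closed ball $K_0$ inside the domain of $y$. Then
$$
\pi(y,A)\asymp\varphi(A),\qquad y\in K_0.\tag{S1}
$$
If $n_0\ge3$, we also have
$$
E(D^2\mid A)\asymp\int L^{3-s_0}\,d\eta\lesssim1.\tag{S2}
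$$

Say that two laws *overlap* if the minimum of their densities has integral $\gtrsim1$. Primes denote a second value of the conditioning variables, with the same $A$.

**Lemma S1.** *The following conditional laws overlap.*

*(O1) Those of $Z$ given $(\sigma,Y^*,\alpha,\eta)$, if $\sigma\asymp\sigma'$ and $\max_i|r_i-r_i'|\lesssim\sigma$.*

*(O2) Those of $(\sigma,Z)$ given $(Y^*,\alpha,\eta)$, if $D\asymp D'$.*

*(O3) Those of $(Y^*,\sigma,Z)$ given $(\alpha,\eta)$, if $L_1\asymp L_1'$.*

*(O4) Those of $(\mu_Y,Y^*,\sigma,Z)$ given $(\eta,\delta_1)$, if $L\asymp L'$ and $|\eta^T\delta_1-\eta'^T\delta_1'|\lesssim L$.*

*(O5) Those of $\Omega_k$ given $\delta_k$, if $|\delta_k|,|\delta_k'|\le2$, or if $\delta_k'=c\delta_k$ with $1/2\le c\le1$.*

*Proof.* Apply the formula $\int_0^\infty z^{-1/2}e^{-c_1z-c_2/z}dz=\Gamma(1/2)c_1^{-1/2}e^{-2\sqrt{c_1c_2}}$ to (3.2). This yields
$$
\int\sqrt{hh'}\ \ge\ \left(\frac{2\sqrt{\sigma\sigma'}}{\sigma+\sigma'}\right)^{1/2}\exp\left\{-\frac{|r-r'|}4\left(\frac1\sigma+\frac1{\sigma'}\right)\right\}.
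$$
Since $\int\min(h,h')\ge\frac12(\int\sqrt{hh'})^2$, (O1) follows.

For (O2), both densities of $\sigma$ are $\gtrsim1/D$ on $[D,2D]$. There (O1) applies, because $|r_i|+|r_i'|\lesssim D$.

For (O3), both densities of $Y^*$ are $\gtrsim L_1^{-(n-n_0)}$ on $\{|Y^*|\le L_1\}$. There $D\asymp D'$, so (O2) applies.

For (O4), on $\{|\mu_Y-\eta^T\delta_1|\le L\}$ we have $|\alpha|+|\alpha'|\lesssim L$. Both densities of $\mu_Y$ are therefore $\gtrsim1/L$ on this interval, and (O3) applies.

In (O5), each scale matrix is bounded by a constant multiple of the other. A congruence turns the first into the identity and places the second in a fixed compact set of positive definite matrices. The claim follows by continuity. ∎

### S2. Two general lemmas

The first lemma collects elementary Hardy-type inequalities. Given a bounded function $g$ and a function $e\ge0$, call a pair $(v,v')$ *linked* if
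$$
\{g(v)-g(v')\}^2\le e(v)+e(v').
$$

**Lemma S2.** *In (i) and (ii), let $U$ have index $m$, let $B$ be the part of its domain where $|v|\le2$, and let $g_B$ be the Lebesgue average of $g$ on $B$. Assume that all pairs in $B$ are linked.*

*(i) If $(v,v/2)$ is linked for all $v\notin B$, then $\operatorname{var}g(U)\lesssim Ee(U)$.*

*(ii) If $(v,v-v/|v|)$ is linked for all $v\notin B$, then $E[\{g(U)-g_B\}^2(1+|U|)^{-2}]\lesssim Ee(U)$.*

*(iii) Let $U\sim\mathrm{IG}(s,1)$ instead. There is a compact interval $B\subset(0,\infty)$, depending only on $s$, such that $\operatorname{var}g(U)\lesssim Ee(U)$ whenever all pairs in $B$ and all pairs $(v,v/2)$ are linked.*

*Proof.* For (i) and (ii), we may integrate against $\mu(dv)=\max(|v|,2)^{-k-m}dv$ and assume $g_B=0$. Averaging over pairs in $B$ gives $\int_Bg^2d\mu\le\int_Be\,d\mu$.

(i) Let $Tv=v/2$. The image of $\mu|_{B^c}$ under $T$ is at most $c_0\mu+C\mu|_B$, with $c_0=2^{-m}<1$. Hence, in $L^2(\mu)$,
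$$
\|g1_{B^c}\|\le\|(g\circ T)1_{B^c}\|+\|(e+e\circ T)^{1/2}1_{B^c}\|\le\sqrt{c_0}\,\|g1_{B^c}\|+C'\Big(\int e\,d\mu\Big)^{1/2}.
$$
Rearranging proves (i).

(ii) Fix a ray and $r\in(1,2]$. Let $g_j$ and $e_j$ be the values at radius $r+j$ on that ray. Then $g_j^2\le2g_0^2+2j\sum_{i=1}^j(e_i+e_{i-1})$. Interchanging sums gives
$$
\sum_{j\ge1}j^{-m-3}g_j^2\lesssim g_0^2+\sum_{i\ge0}(i+1)^{-m-1}e_i .
$$
Integrate over $r$ and the ray, and use polar coordinates.

(iii) Let $\mu$ be the law of $U$ and $B=[\varepsilon,1/\varepsilon]$. Let $T$ halve the points above $B$ and double those below it. The two parts of the image measure have $\mu$-densities $2^{-s}e^{1/(2v)}$ on $v>1/(2\varepsilon)$ and $2^se^{-1/v}$ on $v<2\varepsilon$. For small $\varepsilon$, both are at most some $c_0<1$. Center $g$ by its $\mu$-average on $B$ and repeat the proof of (i). ∎

For a contraction $T$, write $\mathcal D_T(f)=\|f\|^2-\|Tf\|^2$. Part (i) of the next lemma uses the telescoping argument found in scan comparisons [6, 7, 14]. Part (ii) is the usual passage from a weak Poincaré inequality to a rate [2, 22].

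**Lemma S3.** *Let $\mu$ be a finite measure.*

*(i) Let $T_1,\dots,T_N$ be self-adjoint on $L^2(\mu)$, with $0\le T_j\le I$. Let $T$ be a convex combination of products, each containing every $T_j$ exactly once. With $\mathcal E(f)=\sum_j\langle f,(I-T_j)f\rangle$,*
$$
\mathcal E(f)\le N^2\mathcal D_T(f),\qquad \langle g,f-Tf\rangle^2\le\mathcal E(g)\mathcal D_T(f).
$$

*(ii) Let $w\ge1$ satisfy $\mu(w>R)\lesssim R^{-2\kappa}$ for $R>0$. Let $T$ be any contraction, and let $f_t=T^tf$ be uniformly bounded. Suppose there is a bounded sequence of constants $c_t$ with*
$$
\|f_t\|\le\|f_t-c_t\|,\qquad \int(f_t-c_t)^2w^{-2}d\mu\lesssim\mathcal D_T(f_t).
$$
*Then $\|f_t\|^2\lesssim t^{-\kappa}$. If $w\equiv1$, then $\|f_{t+1}\|\le\varrho\|f_t\|$, where $\varrho<1$ depends only on the constant in the last display.*

*Proof.* (i) By convexity of the squared norm and the Cauchy–Schwarz inequality, it suffices to take $T=T_N\cdots T_1$. Put $f_0=f$, $f_j=T_jf_{j-1}$ and $e_j=\langle f_{j-1},(I-T_j)f_{j-1}\rangle$. Then
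$$
\|f_{j-1}-f_j\|^2\le e_j\le\|f_{j-1}\|^2-\|f_j\|^2,
$$
so $\sum_je_j\le\mathcal D_T(f)$. The first claim follows from
$$
\langle f,(I-T_j)f\rangle^{1/2}\le e_j^{1/2}+\|f-f_{j-1}\|\le\sum_{i\le j}e_i^{1/2}.
$$
For the second, write $f-Tf=\sum_j(I-T_j)f_{j-1}$ and apply the Cauchy–Schwarz inequality.

(ii) Let $v_t=\|f_t\|^2$. Splitting at $w=R$ gives $v_t\le CR^2(v_t-v_{t+1})+CR^{-2\kappa}$. If $v_t>0$, choose $R$ so that the last term equals $v_t/2$. Then $v_t-v_{t+1}\ge cv_t^{1+1/\kappa}$, and so $v_{t+1}^{-1/\kappa}\ge v_t^{-1/\kappa}+c/\kappa$. If $w\equiv1$, we have $v_t\le C(v_t-v_{t+1})$ directly. ∎

### S3. A weighted Poincaré inequality

Set $w=1+|\delta_1|$ for Algorithm 1 with $u\ge1$, and $w\equiv1$ for Algorithm 2. In the first case, $\pi(w>R\mid A)\lesssim R^{-2\kappa}$.

Let $\Pi_j$ be the conditional expectation operator of Gibbs Step $j$. Let $M_j$ be the Metropolis kernel for column $A_j$, and let $q$ be its increment density. Define
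$$
\mathcal E_A(f)=\sum_jE\{(f-\Pi_jf)^2\mid A\},\qquad 
\mathcal E(f)=E\,\mathcal E_A(f)+\sum_j\langle f,(I-M_j)f\rangle ,
$$
where the first sum runs over the Gibbs steps of the algorithm in use.

**Proposition S1.** *For every bounded $f$ and every $A$,*
$$
\inf_cE\{(f-c)^2w^{-2}\mid A\}\lesssim\mathcal E_A(f).\tag{S3}
$$
*Moreover,*
$$
\inf_c\int(f-c)^2w^{-2}d\pi\lesssim\mathcal E(f).\tag{S4}
$$

*Proof of (S3).* Condition on $A$ throughout. We remove the arguments of $f$ one at a time. If $E(f-\tilde f)^2\lesssim\mathcal E_A(f)$, then $\mathcal E_A(\tilde f)\lesssim\mathcal E_A(f)$, and it suffices to prove (S3) for $\tilde f$. Also, $\|f-\Pi_jf\|\le\|f-\Pi_{2'}f\|$ for $j=2,3$. We may therefore use Steps 2 and 3 in the argument for either algorithm.

The blocks $Z,\Omega_1,\Omega_2$ are conditionally independent given the others. Thus $\Pi_1\Pi_6\Pi_7f$ depends on none of them. Its squared distance from $f$ is at most $3\mathcal E_A(f)$, so we replace $f$ by it.

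For the other variables we use the following observation. Suppose $f$ is a function of $(U,W)$ and $\Pi_jf$ is a function of $(V,W)$. Fix $W$, and put
$$
e(v)=E\{(f-\Pi_jf)^2\mid U=v,W\}.
$$
Suppose the laws of $V$ given $(v,W)$ and given $(v',W)$ overlap. Integrate
$$
\{f(v,W)-f(v',W)\}^2\le2\{f(v,W)-\Pi_jf\}^2+2\{f(v',W)-\Pi_jf\}^2
$$
against the minimum of the two densities. This shows that $(v,v')$ is linked for $f(\cdot,W)$ and a constant multiple of $e$.

Apply this observation to the following rows in order.

| $U$ | Step $j$ | $W$ | $V$ | Overlap |
|---|---|---|---|---|
| $\sigma/D$ | 5 | $(Y^*,\alpha,\eta,\delta_1,\delta_2)$ | $Z$ | (O1) |
| $Y^*/L_1$ | 0 | $(\alpha,\eta,\delta_1,\delta_2)$ | $(\sigma,Z)$ | (O2) |
| $\alpha/L$ | 2 | $(\eta,\delta_1,\delta_2)$ | $(Y^*,\sigma,Z)$ | (O3) |
| $\delta_2$ | 3 | $(\eta,\delta_1)$ | $(\mu_Y,Y^*,\sigma,Z,\Omega_1,\Omega_2)$ | (O5) |

The stated overlap holds for all pairs required by Lemma S2(iii) in the first row, and by Lemma S2(i) in the others. In the last row, only the factor for $\Omega_2$ in the law of $V$ depends on $U$. Each row therefore gives $E\operatorname{var}(f\mid W)\lesssim\mathcal E_A(f)$, and we replace $f$ by $E(f\mid W)$. Rows for absent blocks are skipped.

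We are left with $f=f(\eta,\delta_1)$. If $u=0$, this is a constant and the proof is complete. Otherwise let $B=\{|v|\le2\}\subset\mathbb R^u$.

For Algorithm 1, use Step 3 with $U=\delta_1$, $W=\eta$, and $V$ as in the last row. The pairs in Lemma S2(ii) satisfy $|\eta^T(\delta_1-\delta_1')|\le4|\eta|\lesssim L$. Hence (O4) and (O5) apply. With $g(\eta)$ denoting the Lebesgue average of $f(\eta,\cdot)$ on $B$, we obtain
$$
E[\{f-g(\eta)\}^2w^{-2}]\lesssim\mathcal E_A(f).\tag{S5}
$$

For Algorithm 2, use Step 2′ instead. Then $\mu_Y$ can be omitted from $V$, so only (O5) is needed and Lemma S2(i) applies. We may thus replace $f$ by a function of $\eta$ alone. Then (S5) holds trivially with $w\equiv1$.

Finally, fix $W=\delta_1\in B$, and use Step 4 with $U=\eta$ and $V=(\mu_Y,Y^*,\sigma,Z)$. The pairs in Lemma S2(i) satisfy (O4). Recall that $\eta$ and $\delta_1$ are independent, and that the density of $\delta_1$ is $\asymp1$ on $B$. Jensen's inequality gives
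$$
\operatorname{var}g(\eta)\lesssim\int_B\operatorname{var}f(\eta,v)\,dv\lesssim\mathcal E_A(f).
$$
Together with (S5), this proves (S3).

*Proof of (S4).* We may assume $0<u<p$. Let $c(A)$ attain the infimum in (S3). It is a weighted average of $f$, so it is bounded. By (S1) and (S3),
$$
\iint_{y\in K_0}\{f(y,A)-c(A)\}^2\varphi(A)\,dy\,dA\lesssim\mathcal E(f).
$$
Let $A'$ be $A$ with column $j$ replaced by $A_j'$. Then
$$
\langle f,(I-M_j)f\rangle=\tfrac12\int\{f(y,A)-f(y,A')\}^2\min\{\pi(y,A),\pi(y,A')\}\,q(A_j'-A_j)\,dy\,dA\,dA_j'.
$$
Insert $f(y,A)$ and $f(y,A')$ between $c(A)$ and $c(A')$, and integrate over $y\in K_0$. The last two displays and (S1) give
$$
\int\{c(A)-c(A')\}^2\min\{\varphi(A),\varphi(A')\}\,q(A_j'-A_j)\,dA\,dA_j'\lesssim\mathcal E(f).\tag{S6}
$$

We use two published facts about a nondegenerate Gaussian target.

1. Random walk Metropolis with $N(0,\xi^2I)$ increments is geometrically ergodic [21]. Being reversible, it has a spectral gap [19].
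2. The single-coordinate random scan Gibbs sampler has a spectral gap [1].

Under $\varphi$, the conditional covariance of $A_j$ given the other columns is constant. By translation invariance, the first fact and (S6) give $E_\varphi\operatorname{var}_\varphi(c\mid A_{-j})\lesssim\mathcal E(f)$. This expected conditional variance dominates that for any single entry of $A_j$. The second fact then gives $\operatorname{var}_\varphi c\lesssim\mathcal E(f)$. Since the marginal of $A$ is $\asymp\varphi$, (S4) follows from (S3). ∎

### S4. Upper bounds

**Bounded initial densities.** Each $\Pi_j$ is an orthogonal projection. Each $M_j$ is reversible and positive semidefinite, as observed in [4]. To see the latter, write $\min(v,v')=\int_0^\infty1_{\{v>z\}}1_{\{v'>z\}}dz$ and use the positive definiteness of the Gaussian function $q$.

Lemma S3(i) therefore applies to $P$ and to its adjoint $P^*$. Combine it with (S4) and Lemma S3(ii). For $|f|\le1$ with $\pi f=0$, we obtain
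$$
\|P^tf\|^2+\|P^{*t}f\|^2\lesssim\varepsilon_t .
$$
Here $\varepsilon_t=t^{-\kappa}$ for Algorithm 1. For Algorithm 2, $\varepsilon_t=\varrho^t$, where $\varrho<1$ may change between displays but never depends on the starting point. The last assertion of Lemma S3(ii), and the density of bounded functions in $L^2(\pi)$, give the operator norm claim in Theorem 2.

Since $\langle g,P^tf\rangle=\langle P^{*\lfloor t/2\rfloor}g,P^{\lceil t/2\rceil}f\rangle$, the stationary chain satisfies
$$
\sup_{|f|,|g|\le1}|\operatorname{cov}\{g(x_0),f(x_t)\}|\lesssim\varepsilon_t.\tag{S7}
$$

**Regeneration.** We use Nummelin's splitting [17]. Let $K$ be a closed ball inside the state space, and put $\psi=\pi(\cdot\mid K)$. The part of $P$ on which all proposals are accepted has a positive continuous density. Hence, for some $\epsilon\in(0,1)$,
$$
Q(x,\cdot)=P(x,\cdot)-\epsilon1_K(x)\psi
$$
is a nonnegative kernel. The quantity $Q^t1(x)$ is the probability of no regeneration in $t$ iterations, and it is nonincreasing in $t$.

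Since $d\psi/d\pi$ is bounded, (S7) gives $\|\psi P^t-\pi\|_{TV}\lesssim\varepsilon_t$. Decomposing at the first regeneration yields
$$
\Delta_t(x)\le Q^{\lfloor t/2\rfloor}1(x)+C\varepsilon_t.\tag{S8}
$$

For $0\le f\le1$, we have $0\le Qf\le Pf$ and $(Qf)^2\le Q(f^2)$. Therefore
$$
\mathcal D_Q(f)\ge\mathcal D_P(f),\qquad \mathcal D_Q(f)\ge\epsilon\int_Kf^2d\pi.\tag{S9}
$$
As $w$ is bounded on $K$, the minimizer in (S4) satisfies $c^2\lesssim\mathcal E(f)+\int_Kf^2d\pi$. It follows that
$$
\int f^2w^{-2}d\pi\lesssim\mathcal E(f)+\int_Kf^2d\pi\lesssim\mathcal D_Q(f).\tag{S10}
$$
The same holds for $Q^*$, because $P-Q$ is self-adjoint. Lemma S3(ii), with $c_t=0$, bounds $\|Q^t1\|^2$ and $\|Q^{*t}1\|^2$ by $C\varepsilon_t$. Splitting $t$ in half as before, we obtain
$$
\pi Q^t1\lesssim\varepsilon_t.\tag{S11}
$$

**Proof of Theorem 1(b).** Invariance of $\pi$ gives
$$
\pi=\pi Q^t+\epsilon\pi(K)\sum_{j<t}\psi Q^j.\tag{S12}
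$$
By (S11), $\pi=\epsilon\pi(K)\sum_{j\ge0}\psi Q^j$ and $\sum_{j\ge t}\psi Q^j1\lesssim t^{-\kappa}$. Monotonicity then gives $\psi Q^t1\lesssim t^{-\kappa-1}$. For each $j$,
$$
\int\sum_{t\ge1}t^{\kappa-1}Q^t1\ d(\psi Q^j)\le\sum_{t\ge1}t^{\kappa-1}\psi Q^t1<\infty .
$$
The series in the integrand is thus finite $\pi$-almost everywhere. By monotonicity again,
$$
Q^t1(x)=o(t^{-\kappa})\quad\text{for $\pi$-almost every }x.\tag{S13}
$$
Since $\pi$ is equivalent to Lebesgue measure, (S8) proves part (b). ∎

**Proof of Theorem 1(a), Remark 1 and Theorem 2.** Fix $x=(y,A^0)$. Constants in this proof may depend on $x$. As in [20], we must account for columns of $A$ that have not moved.

For a set $J$ of columns, consider the states with $A_j=A_j^0$ for $j\in J$. Let $\pi_J$ be the measure on these states with density (3.1) in the remaining coordinates, using the normalizing constant of $\pi$. It is finite by Section S1, and $\pi_\emptyset=\pi$. When $A$ is absent, only $J=\emptyset$ occurs.

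The Gibbs steps, and the $M_j$ with $j\notin J$, are reversible and positive semidefinite for $\pi_J$. For $j\in J$, let $M_j^0$ be the rejection part of $M_j$. It acts by multiplication by the rejection probability. The formula for the acceptance probability gives
$$
\pi_J(M_j-M_j^0)\le\|q\|_\infty\,\pi_{J\setminus\{j\}}.\tag{S14}
$$
Let $P_J$ be $P$ with $M_j$ replaced by $M_j^0$ for all $j\in J$. Then
$$
\pi_JP_J\le\pi_J,\qquad \pi_J(P-P_J)\lesssim\sum_{J'\subsetneq J}\pi_{J'}.\tag{S15}
$$

On $\{y\in K_0\}$, every column update is accepted with probability bounded below, uniformly in $A$. Indeed, for an increment $V$ of norm at most one, $\varphi(A+V)\varphi(A-V)/\varphi(A)^2$ is bounded below. By (S1), at least one of $V$ and $-V$ has acceptance probability bounded below.

Let $J\ne\emptyset$ and $j\in J$. It follows that $\int_{y\in K_0}f^2d\pi_J\lesssim\langle f,(I-M_j^0)f\rangle_{\pi_J}$. Arguing as for (S10), we deduce from (S3) that
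$$
E(f^2w^{-2}\mid A)\lesssim\mathcal E_A(f)+E(f^21_{\{y\in K_0\}}\mid A).
$$
Integrate over the $A$-marginal of $\pi_J$ and apply Lemma S3(i). This gives $\int f^2w^{-2}d\pi_J\lesssim\mathcal D_{P_J}(f)$, with a constant independent of $x$. By Lemma S3(ii), applied to $P_J$ and its adjoint,
$$
\pi_JP_J^t1\lesssim\varepsilon_t.\tag{S16}
$$

Put $\Theta_J(t)=\pi_JQ^t1$. Iterating $Q\le P_J+(P-P_J)$ and using monotonicity gives
$$
Q^{m+t}1\le P_J^m1+\sum_{i<m}P_J^i(P-P_J)Q^t1 .
$$
Hence (S15) and (S16) imply
$$
\Theta_J(m+t)\lesssim\varepsilon_m+m\sum_{J'\subsetneq J}\Theta_{J'}(t).
$$
We use induction on $|J|$, starting from (S11). For Algorithm 2, the choice $m=t$ shows that every $\Theta_J$ decays geometrically. For Algorithm 1, suppose the last sum is $O(t^{-\ell})$ with $0<\ell\le\kappa$. The choice $m=\lceil t^{\ell/(\kappa+1)}\rceil$ gives $\Theta_J(t)=O(t^{-\ell\kappa/(\kappa+1)})$. Thus $\Theta(t)=\sum_J\Theta_J(t)$ is $O(t^{-\kappa_*})$ for Algorithm 1 and $O(\varrho^t)$ for Algorithm 2.

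It remains to handle the first iteration. Let $y'$ be the output of its Gibbs steps. Ratios of full conditional densities equal ratios of joint densities. The density of $y'$ relative to $\pi(\cdot\mid A^0)$ therefore telescopes to
$$
\pi(y\mid A^0)^{-1}\prod_j\pi(y_j\mid y'_{<j},y_{>j},A^0),\tag{S17}
$$
where $y_j$ denotes the block updated in Step $j$. Put $\lambda'=\sum_i1/(\sigma\gamma^2Z_i')$. We bound the factors as functions of $y'$.

- The factor for $Y^*$ is constant. The factor for $Z$ is bounded, by (3.2).
- The factors for $\mu_Y$ and $\mu_X$ are normal densities with precisions $\lambda'$ and $n\Sigma_X^{-1}+\lambda'\beta\beta^T$. Their product is $\lesssim1+\lambda'$. The factor for Step 2′ obeys the same bound.
- The precision for $\eta$ is at most $C(1+\lambda')(1+|\delta_1'|)^2I$. Its factor is thus $\lesssim(1+\lambda')^{u/2}(1+|\delta_1'|)^u$.
- The factor for $\sigma$ is an inverse gamma density of fixed shape at a fixed point. It is bounded over all scales.
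- The factor for $\Omega_k$ is at most a polynomial in $|\delta_k'|$ times $e^{-c|\delta_k'|^2}$.

Consequently, (S17) is $\lesssim(1+\lambda')^{1+u/2}$. For $0<z\le1$, (3.2) gives $\Pr(\min_iZ_i'<z)\lesssim\sqrt z$. Outside this event, (S14) shows that the law after the first iteration is $\lesssim z^{-1-u/2}\sum_J\pi_J$. Hence
$$
Q^{t+1}1(x)\lesssim\sqrt z+z^{-1-u/2}\Theta(t).
$$
For large $t$, take $z=\Theta(t)^{2/(u+3)}$. Then $Q^{t+1}1(x)\lesssim\Theta(t)^{1/(u+3)}$, and (S8) proves Theorem 1(a) and Theorem 2.

In the setting of Remark 1, (3.2) gives $\Pr(\min_iZ_i'<z)=O(z^N)$ for every $N$. Taking $z=t^{-c}$, with $c>0$ arbitrarily small, proves the remark. ∎

### S5. The lower bound

Consider Algorithm 1 with $u\ge1$ and $n_0\ge3$. Then $d_k>2$ for each block that is present. Write $d=d_1$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $[2,3]$, and supported in $[1,4]$. For large $R$, define
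$$
G=\zeta(|\delta_1|^2/R^2)\,\zeta(\mu_Y/R),\qquad 
H=\{2R^2\le|\delta_1|^2\le3R^2,\ 2R\le\mu_Y\le3R\}.
$$
Then $G=1$ on $H$ and $G=0$ on $K$.

**Lemma S4.** *For large $R$, $\pi(H)\gtrsim R^{-d}$ and $\mathcal E(G)\lesssim R^{-d-2}$.*

*Proof.* The condition on $\delta_1$ in $H$ has probability $\asymp R^{-d}$. Given such a $\delta_1$, the condition on $\mu_Y$ holds if $|\alpha|\le1$ and $\eta$ is within $1/10$ of $5R\delta_1/(2|\delta_1|^2)$. This center has norm less than two. The event therefore has conditional probability $\gtrsim1$, which proves the first claim.

The function $G$ depends only on $(\mu_Y,\mu_X,A)$. Thus only Steps 2, 3 and 8 contribute to $\mathcal E(G)$.

*Step 2.* Replacing $\mu_Y$ by $\eta^T\delta_1$ in $G$ gives a function that does not depend on $\mu_Y$. It differs from $G$ by at most $C|\alpha|R^{-1}1_{\{|\delta_1|\ge R\}}$. By conditional independence and (S2), $\|G-\Pi_2G\|^2\lesssim R^{-d-2}$.

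*Step 3.* Under the full conditional of $\mu_X$, the vector $\delta_1$ is Gaussian with covariance
$$
\Sigma=(n\Omega_1^{-1}+\lambda\eta\eta^T)^{-1},\qquad \lambda=\sum_i1/(\sigma\gamma^2Z_i).
$$
This matrix satisfies $\Sigma\le\Omega_1/n$ and $\eta^T\Sigma\eta\le1/\lambda\le\gamma^2\sigma Z_1$. Put $v=\delta_1/|\delta_1|$ and $S=\{R\le|\delta_1|\le2R,\ \mu_Y\ge R\}$. The Gaussian Poincaré inequality, $\operatorname{var}g\le E(\nabla g^T\Sigma\nabla g)$, gives
$$
\|G-\Pi_3G\|^2\lesssim R^{-2}E(1_S\,v^T\Sigma v).
$$
Let $E_6$ denote expectation over $\Omega_1$ given all other variables. Then $E_6\Omega_1=(\tilde\Psi_1+n\delta_1\delta_1^T)/(d-1)$.

On $S\cap\{|\alpha|>R/2\}$, it follows that $E_6(v^T\Sigma v)\lesssim R^2\lesssim\alpha^2$.

On $S\cap\{|\alpha|\le R/2\}$, we have $\eta^Tv\ge1/4$. Write $\eta_\perp=\eta-(\eta^Tv)v$, so that $v=(\eta-\eta_\perp)/(\eta^Tv)$. Then
$$
v^T\Sigma v\le32\left(\gamma^2\sigma Z_1+\eta_\perp^T\Omega_1\eta_\perp/n\right).
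$$
Because $\eta_\perp^T\delta_1=0$, we get $E_6(v^T\Sigma v)\lesssim\sigma Z_1+|\eta|^2$.

The mean of (3.2), together with $s>2$, gives $E(\sigma Z_1\mid Y^*,\alpha,\eta,A)\lesssim D^2$. By conditional independence and (S2),
$$
\|G-\Pi_3G\|^2\lesssim R^{-2}E\{1_{\{|\delta_1|\ge R\}}(\alpha^2+|\eta|^2+\sigma Z_1)\}\lesssim R^{-d-2}.
$$

*Step 8.* Let $(y,A)\sim\pi$, and let $(y,A')$ result from one column update, so that $(y,A')\sim\pi$ as well. Primes now refer to the second state. The contribution to $\mathcal E(G)$ is $E(G-G')^2/2$. The update preserves $\mu_Y$, $\Omega_1$, $\Omega_2$ and $|\delta_1|^2+|\delta_2|^2$. Put
$$
N=n\sum_{k=1}^2\left(\delta_k^T\Omega_k^{-1}\delta_k+\delta_k'^T\Omega_k^{-1}\delta_k'\right).
$$
Given $(\Omega_1,\Omega_2)$, this is a sum of two, possibly dependent, $\chi_p^2$ variables. All of its conditional moments are therefore bounded. Also, $|\delta_k|^2+|\delta_k'|^2\le\|\Omega_k\|N$.

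We have $(G-G')^2\le|G-G'|\lesssim R^{-2}\big||\delta_2|^2-|\delta_2'|^2\big|$. Moreover, $G=G'=0$ unless $\max(|\delta_1|,|\delta_1'|)\ge R$. Markov's inequality now gives
$$
E(G-G')^2\lesssim R^{-2}E\left[\|\Omega_2\|N1_{\{\|\Omega_1\|N\ge R^2\}}\right]
\lesssim R^{-2}E\left[\|\Omega_2\|\min\{1,(\|\Omega_1\|/R^2)^d\}\right].
$$
Given $A$, the matrices $\Omega_1$ and $\Omega_2$ are independent. Each diagonal entry of $\Omega_k$ is a bounded multiple of an inverse $\chi^2_{d_k}$ variable. Thus $E(\|\Omega_2\|\mid A)\lesssim1$ and $\pi(\|\Omega_1\|>z\mid A)\lesssim z^{-d/2}$. The last expectation is therefore $\lesssim R^{-d}$, which completes the proof. ∎

**Proof of Theorem 1(c).** Put $F_j=Q^j1_H$. Since $G$ vanishes on $K$, we have $\langle G,F_{j+1}\rangle=\langle G,PF_j\rangle$. Lemma S3(i), (S9) and Lemma S4 give
$$
\begin{aligned}
\pi(H)-\pi Q^t(H)&\le\langle G,F_0-F_t\rangle=\sum_{j<t}\langle G,F_j-PF_j\rangle\\
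&\le\mathcal E(G)^{1/2}\sum_{j<t}\left(\|F_j\|^2-\|F_{j+1}\|^2\right)^{1/2}\\
&\le\{t\,\mathcal E(G)\,\pi(H)\}^{1/2}\lesssim\frac{\sqrt t}{R}\,\pi(H).
\end{aligned}
$$
By (S12), $\sum_{j<t}\psi Q^j(H)\le C\sqrt t\,R^{-1}\pi(H)$. The identity $P^t=Q^t+\sum_{j<t}P^{t-1-j}(P-Q)Q^j$ then gives, for every $x$,
$$
P^t(x,H)\le Q^t1(x)+C\frac{\sqrt t}{R}\,\pi(H).
$$
Take $R=2C\sqrt t$, with $t$ large. Then
$$
\Delta_t(x)\ge\tfrac12\pi(H)-Q^t1(x)\ge c\,t^{-\kappa}-Q^t1(x).
$$
The claim follows from (S13). ∎

### S6. Proofs of Corollary 1 and Theorem 3

We use three results surveyed in [10].

1. A stationary sequence with a finite moment of order $m>2$ obeys the central limit theorem if the $(1-2/m)$th powers of its strong mixing coefficients are summable. This is due to Ibragimov [9].
2. A stationary square integrable sequence obeys the central limit theorem if its maximal correlation coefficients decay geometrically.
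3. For a Harris ergodic chain, a central limit theorem under one initial distribution holds under all of them.

By the Markov property, (S7) bounds the strong mixing coefficients of Algorithm 1 by $Ct^{-\kappa}$. The operator norm bound in Theorem 2 gives geometric decay of the maximal correlations of Algorithm 2. This proves cases (a) and (b).

Since $|\beta|=|\eta|$, the slope has all moments of order below $2(n_0+a-1)$. It is thus square integrable when $n_0\ge2$. When $n_0\ge4$, it has a sixth moment and $\kappa>3/2$, so (a) applies with $m=6$.

Sections S1–S4 require only $n_0\ge1$, and Section S5 requires $n_0\ge3$. This proves Theorem 3 as well. ∎
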